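# Inference on a high dimensional change point under temporal dependence via plug in least squares on a random window

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a change in the mean of a $p$-dimensional series of length $T$. The jump has size $\xi$, has at most $s$ non-zero entries, and occurs at distance at least $\Delta$ from the boundary. For i.i.d. noise, Kaul, Fotopoulos, Jandhyala and Safikhani obtained the rate $O_p(\xi^{-2})$ and limiting distributions when $\Delta\xi^2$ dominates $s^2\log^2(p\vee T)$ (subgaussian case) or $s^2\log^3(p\vee T)$ (subexponential case). We remove independence, assume no mixing, and lower the requirement to $s\log(ep/s)+\nu^2s^2$, where $\nu$ is the size of the nonstationary part of the noise. Both terms are necessary for the rate, and we determine the minimax localization error up to universal constants. The required signal is thus linear in the sparsity for strictly stationary noise, but can be quadratic otherwise, even for white noise with a known law.

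*Keywords: change point, high dimensions, temporal dependence, minimax rate, limiting distribution.*

## 1 Introduction

Large panels of time series are rarely independent over time, and their dependence is hard to model. We ask how much signal is needed to date a mean change in such a panel as accurately as if the means were known. The model is
$$x_t=\begin{cases}\theta_1^0+\varepsilon_t,&t=1,\dots,\tau^0,\\ \theta_2^0+\varepsilon_t,&t=\tau^0+1,\dots,T,\end{cases}\tag{1.1}$$
with $x_t\in\mathbb R^p$. Put $\eta^0=\theta_1^0-\theta_2^0$ and $\xi=\|\eta^0\|_2$. The vector $\eta^0$ is $s$-sparse and $\tau^0\wedge(T-\tau^0)\ge\Delta$. A plug in least squares estimator minimizes
$$Q(\tau,\theta_1,\theta_2)=\sum_{t\le\tau}\|x_t-\theta_1\|_2^2+\sum_{t>\tau}\|x_t-\theta_2\|_2^2$$
over $\tau$, with estimates in place of the means.

Kaul, Fotopoulos, Jandhyala and Safikhani [7, Theorems 2.3, 3.1, 3.2 and 4.2] treat i.i.d. noise with variance proxy $\sigma^2$. Their feasible estimator has error $O_p(\xi^{-2})$ when
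$$\Delta\xi^2\ge C\sigma^2s^2\log^{2+\kappa}(p\vee T),\tag{1.2}$$
where $\kappa=0$ for subgaussian and $\kappa=1$ for subexponential noise. It has the classical limiting distributions when the ratio of the two sides diverges. They suggest that this dependence on the dimension and the tails may be inherent. Multiple changes are treated in [8].

More is now known for independent observations. Detection boundaries and localization bounds appear in [10, 11]. Limiting distributions are derived in [16] for dense changes, and in [9] after support recovery. Closest to our first threshold is the work of Reale, Price and Robertson [12], who find a sharp transition at $2s\log(p/s)$ for i.i.d. $N(0,\sigma^2I)$ noise. Linearity in $s$ is therefore not new for that noise.

Under dependence, [1] (linear processes) and [13] (Gaussian autoregressions) require $T\xi^2/p\to\infty$. Chen, Wang and Wu [4] allow linear processes with decaying coefficients and heavier tails than ours, but rely on first selecting the affected coordinates. For testing, [10] shows that temporal dependence can raise the cost of dimension.

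Our first contribution replaces independence by a Bernstein-type bound on sums of one dimensional projections. We write the noise as a strictly stationary process of scale $\sigma$ plus an arbitrary process of scale $\nu\le\sigma$. A plug in estimator computed in $O(Tp)$ operations then has error $O_p(\xi^{-2})$ when
$$\Delta\xi^2\gg\sigma^2s\log(ep/s)+\nu^2s^2,\tag{1.3}$$
provided $\Delta\ge s\log(ep/s)$ if $\kappa=1$. It also inherits the limiting distributions of the criterion with known means. For stationary noise and a fixed jump size, this allows $s=o(\Delta/\log p)$, whereas (1.2) restricts $s$ to order $\sqrt\Delta/\log^{1+\kappa/2}p$.

Our second contribution is a set of matching lower bounds. Once $\Delta\xi^2\ge C\sigma^2s\log(ep/s)$, the minimax localization error is of order
$$\Big\lceil\frac{\sigma^2}{\xi^2}\Big(1+\frac{\nu^2s^2}{\Delta\xi^2}\Big)\Big\rceil .$$
Below a smaller multiple of that threshold it is of order $T$. So neither the factor $s^2$ nor the extra subexponential logarithm in (1.2) is inherent in the model of [7]. The factor $s^2$ does become unavoidable when stationarity is dropped.

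The difficulty is that the estimated jump may be correlated with the noise next to $\tau^0$. Without mixing, sample splitting does not remove this correlation. We instead work on a randomly placed window. By stationarity, moving the window is equivalent to moving the change point within one fixed noise sample, and a maximal inequality shows that few positions are harmful. This argument adapts Calderón's transference principle [2], and random shifts are familiar from cycle spinning [5].

Section 2 gives the estimator and its rate, Section 3 the limiting distributions, and Section 4 the lower bounds. All proofs are in Appendix A.

*Notation.* Intervals are intervals of integers. For a sequence $X$, put $X_J=\sum_{t\in J}X_t$. Let $X(h,k)=X_{(h,h+k]}$ for $k\ge0$ and $X(h,k)=-X_{(h+k,h]}$ for $k<0$. The norm $\|y\|_{(r)}$ is the Euclidean norm of the $r$ entries of $y$ that are largest in magnitude. Matrix norms are operator norms. We write $[Y]_q=(E|Y|^q)^{1/q}$, and $H_\lambda(y)=\mathrm{sign}(y)(|y|-\lambda)_+$ coordinatewise. The letter $C$ denotes universal constants.

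## 2 Assumptions and estimation properties

Fix $\kappa\in\{0,1\}$. A process $X_1,\dots,X_T$ in $\mathbb R^p$ belongs to $\mathcal B(b)$ if, for every unit vector $v$ and every set $J\subseteq\{1,\dots,T\}$,
$$E\exp(u\,v^\top X_J)\le\exp(u^2b^2|J|/2)\quad\text{whenever }\kappa b|u|\le1.\tag{2.1}$$

**Condition A (on the noise).** *We have $\varepsilon_t=\varepsilon_t'+\varepsilon_t''$, where $\varepsilon'\in\mathcal B(\sigma)$ is strictly stationary, $\varepsilon''\in\mathcal B(\nu)$, $\sigma>0$ and $0\le\nu\le\sigma$. The two processes may be dependent.*

The case $\nu=0$ covers every stationary member of $\mathcal B(\sigma)$, including all the i.i.d. noise allowed in [7]. The case $\nu=\sigma$ covers every member. By the Cauchy–Schwarz inequality, $\varepsilon\in\mathcal B(2\sigma)$ in all cases.

The class $\mathcal B(b)$ is closed under mixtures. It contains every centered Gaussian array whose $pT\times pT$ covariance has norm at most $b^2$. It also contains linear processes $X_t=\sum_jA_{t,j}e_{t-j}$ with independent innovations in $\mathcal B(1)$, for $b=\sum_j\max_t\|A_{t,j}\|$. Indeed, $v^\top X_J=\sum_ic_i^\top e_i$ with $\|c_i\|_2\le b$ and $\sum_i\|c_i\|_2\le b|J|$. Strong dependence at lags of order $T$ is therefore allowed.

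**Condition B (on the change).** *The jump $\eta^0\ne0$ has at most $s\le p$ non-zero entries, and $\tau^0\wedge(T-\tau^0)\ge\Delta$ for an integer $\Delta\ge6$.*

### 2.1 Construction of a feasible estimator

Choose an integer $1\le s_0\le s$ and put $L=\log(ep/s_0)$. The choice $s_0=s$ gives the sharp logarithm. The choice $s_0=1$ needs no knowledge of $s$, and loses only a constant factor if $s\le p^{1-c}$ for a fixed $c>0$.

**Algorithm 1.**

**Step 1.** With $Y_t=x_{(0,t]}-(t/T)x_{(0,T]}$ and $n_t=t(T-t)/T$, let $\check\tau$ maximize $n_t^{-3/4}\|Y_t\|_{(s_0)}$ over $\Delta\le t\le T-\Delta$.

**Step 2.** Let $\hat m$ be the largest of $1,2,4,\dots$ not exceeding $\{\check\tau\wedge(T-\check\tau)\}/6$. Using external randomness, draw $\hat a$ uniformly from $[\check\tau-4\hat m,\check\tau-2\hat m]$.

**Step 3.** Let $\bar x_1,\bar x_2$ be the averages of the first and last $\hat m$ observations in the window $(\hat a,\hat a+6\hat m]$. With $\lambda=\sigma\{12\sqrt{L/\hat m}+32\kappa L/\hat m\}$, set
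$$\hat\eta=H_\lambda(\bar x_1-\bar x_2),\qquad \hat\theta_1=\tfrac12(\bar x_1+\bar x_2+\hat\eta),\qquad\hat\theta_2=\tfrac12(\bar x_1+\bar x_2-\hat\eta).$$

**Output.** A minimizer $\tilde\tau$ of $Q(\tau,\hat\theta_1,\hat\theta_2)$ over $\hat a\le\tau\le\hat a+6\hat m$.

Step 1 is a reweighted version of the scan statistic of [6]. The algorithm uses $\sigma$ and $\Delta$, as does the theoretical tuning in [7]. It uses neither $\nu$ nor $\xi$, and needs no initial guess.

### 2.2 Optimal estimation of $\tau^0$

Define
$$\rho=\frac\sigma\xi\Big\{\sqrt{\frac{sL}\Delta}+\kappa\frac{sL}\Delta\Big\},\qquad\omega=\frac{\nu s}{\xi\sqrt\Delta}.$$

**Theorem 2.1.** *There are universal constants $c_0,C>0$ such that the following holds. Under Conditions A and B, if $\rho\le c_0$, then for every $M\ge1$,*
$$P\big(|\tilde\tau-\tau^0|\ge M\sigma^2\xi^{-2}\big)\le C\Big(\frac1M+\frac\omega{\sqrt M}+\frac\rho{\sqrt L}\Big).$$
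*In particular, $\sigma^{-2}\xi^2(\tilde\tau-\tau^0)=O_p(1)$ if, in addition, $\omega=O(1)$ and $\rho/\sqrt L\to0$.*

**Remark 2.1.** Theorem 4.2 of [7] assumes (1.2) and $\Delta\gtrsim s\log^{1+\kappa}(p\vee T)$. These imply $\rho\to0$ and $\omega\to0$, even for $s_0=1$ and $\nu=\sigma$. Under the signal conditions of that theorem, the rate therefore needs neither independence nor stationarity.

## 3 Limiting distributions in vanishing and non-vanishing jump size regimes

Here $\sigma$ is fixed and $T\to\infty$. Condition A alone does not force a limit to exist, even with known means. The only further assumption concerns the scalar series $\eta^{0\top}\varepsilon_t$.

**Condition C (on the projected noise).** *One of the following holds.*

*(i) $\xi\to0$, and $\zeta\mapsto\eta^{0\top}\varepsilon(\tau^0,\lfloor\zeta\xi^{-2}\rfloor)$ converges weakly, in the uniform norm on compact sets, to $\sigma_\infty W$. Here $\sigma_\infty>0$ and $W$ is a two-sided Brownian motion.*

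*(ii) $\xi\to\xi_\infty\in(0,\infty)$, and $k\mapsto\eta^{0\top}\varepsilon(\tau^0,k)$ converges in finite dimensional distributions to a process $Z$. The map $k\mapsto 2Z(k)-|k|\xi_\infty^2$ almost surely has a unique maximizer on $\mathbb Z$.*

For i.i.d. noise, (i) follows from Donsker's theorem for triangular arrays when $\xi\to0$ and $\xi^{-2}\mathrm{var}(\eta^{0\top}\varepsilon_1)\to\sigma_\infty^2$. Likewise, (ii) holds when $\xi\to\xi_\infty$ and $\eta^{0\top}\varepsilon_1$ has a continuous limiting law, and $Z$ is then a two-sided random walk. These are the settings of [7].

**Theorem 3.1.** *Suppose Conditions A and B hold and $\rho+\omega\to0$. Under Condition C(i),*
$$\xi^2(\tilde\tau-\tau^0)\Rightarrow\arg\max_{\zeta\in\mathbb R}\{2\sigma_\infty W(\zeta)-|\zeta|\}.$$
*Under Condition C(ii),*
$$\tilde\tau-\tau^0\Rightarrow\arg\max_{k\in\mathbb Z}\{2Z(k)-|k|\xi_\infty^2\}.$$

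## 4 Lower bounds and minimax optimality

Let $\mathcal P$ consist of all models (1.1) satisfying Conditions A and B with $\|\eta^0\|_2\ge\xi$. Define
$$\mathcal R(r)=\inf_{\hat\tau}\sup_{P\in\mathcal P}P(|\hat\tau-\tau^0|\ge r),$$
where randomized estimators are allowed. Put
$$k_0=\Big\lfloor\frac{\sigma^2}{32\xi^2}\Big\rfloor,\qquad k_1=\Big\lfloor\frac{\sigma^2\nu^2s^2}{10^8\Delta\xi^4}\Big\rfloor,\qquad k_2=\Big\lfloor\frac{\sigma^4s^2}{10^8\Delta\xi^4}\Big\rfloor.$$

**Theorem 4.1.** *Let $T\ge5\Delta$ and $0\le\nu\le\sigma$. If $\Delta\xi^2\le\sigma^2s\log(ep/s)/32$, then*

*(i) $\mathcal R(T/10)>0.01$.*

*Otherwise,*

*(ii) $\mathcal R\{(k_0\vee k_1)/2\}\ge0.2$, and*

*(iii) $\mathcal R(k_2/2)\ge k_2/(30\Delta)$.*

The bound involving $k_1$ uses a single noise law, with $E\varepsilon_t\varepsilon_u^\top=\sigma^2I\,1(t=u)$. So neither second order stationarity nor knowledge of the noise law removes the term $\nu^2s^2$.

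**Corollary 4.1.** *Let $T\ge5\Delta$ and $\kappa s\log(ep/s)\le\Delta$. There is a universal constant $C_1\ge1$ with the following properties.*

*(a) Let $r^*$ be the least integer $r\ge1$ with $\mathcal R(r)\le0.01$. Up to universal constants,*
$$r^*\asymp\begin{cases}\lceil\sigma^2\xi^{-2}(1+\omega^2)\rceil,&\Delta\xi^2\ge C_1\sigma^2s\log(ep/s),\\ T,&\Delta\xi^2\le\sigma^2s\log(ep/s)/32.\end{cases}$$

*(b) Let $\sigma$ be fixed, $\xi$ bounded and $\Delta\xi^2\to\infty$. The rate $O_p(\xi^{-2})$ is attainable uniformly over $\mathcal P$ if*
$$\Delta\xi^2\ge C_1\sigma^2s\log(ep/s)\ \text{ eventually},\qquad\Delta\xi^2/s\to\infty,\qquad\nu^2s^2=O(\Delta\xi^2).$$
*It is attainable only if these three conditions hold with $1/32$ in place of $C_1$.*

These lower bounds concern the rate. We do not claim sharp constants, or that $\rho+\omega\to0$ is necessary in Theorem 3.1. Heavy tails and long memory lie outside Condition A.

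## Appendix A. Proofs

### A.1 Proofs of Section 2

The deviation bounds used here are proved in Section A.4. Put $\delta=\tau^0\wedge(T-\tau^0)$, $\rho_0=\rho/\sqrt L$ and $\mathcal G=\{|\check\tau-\tau^0|\le\delta/13\}$.

**Lemma A.1.** *$P(\mathcal G^c)\le(C\rho)^L$. Hence $P(\mathcal G^c)\le C\rho_0$ if $\rho\le c_0$ and $c_0$ is small enough.*

*Proof.* Let $\Xi=\max_{\Delta\le t\le T-\Delta}n_t^{-3/4}\|Y_t-EY_t\|_{(s_0)}$. For $t\le T/2$ we have $n_t\ge t/2$, so the corresponding terms are at most $4\max_{\Delta\le t\le T}t^{-3/4}\|\varepsilon_{(0,t]}\|_{(s_0)}$. Time reversal handles $t>T/2$. Apply Lemma A.6 with $n=1$ and $r=s_0$ to each interval $(0,2^{i+1}\Delta\wedge T]$. This gives
$$[\Xi]_L\le C\sigma\sum_{i\ge0}(2^i\Delta)^{-3/4}\big(\sqrt{2^i\Delta s_0L}+\kappa s_0L\big)\le C\rho\,\Delta^{1/4}\xi\sqrt{s_0/s}.$$

For $t\ge\tau^0$ we have $EY_t=\tau^0(T-t)\eta^0/T$, and so
$$n_t^{-3/4}\|EY_t\|_{(s_0)}=n_{\tau^0}^{1/4}\|\eta^0\|_{(s_0)}\Big(\frac{\tau^0}t\Big)^{3/4}\Big(\frac{T-t}{T-\tau^0}\Big)^{1/4}.$$
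If $t-\tau^0>\delta/13$, the last two factors have product at most $(13/14)^{1/4}$. The case $t<\tau^0$ is symmetric. Also $n_{\tau^0}\ge\Delta/2$ and $\|\eta^0\|_{(s_0)}\ge\xi\sqrt{s_0/s}$. Thus $\mathcal G^c$ implies $\Xi\ge C^{-1}\Delta^{1/4}\xi\sqrt{s_0/s}$, and Markov's inequality gives the first claim. If $C\rho\le1/e$, then $(C\rho)^L\le C\rho e^{1-L}\le C\rho_0$. ∎

Let $\mathcal M$ be the set of powers of two in $(\delta/13,7\delta/39]$. It has at most two elements, each exceeding $\Delta/13$. Let $\mathcal A_m=[\tau^0-5m,\tau^0-m]$. On $\mathcal G$ we have $\hat m\in\mathcal M$ and $\hat a\in\mathcal A_{\hat m}$.

For $m\in\mathcal M$ and $a\in\mathcal A_m$, the window $(a,a+6m]$ lies inside the sample. Its first $m$ points precede the change and its last $m$ points follow it. Given $(\varepsilon',\varepsilon'')$, each value of $\hat a$ has probability at most $1/(2\hat m)$. Hence, for events $B_{m,a}$ determined by $(\varepsilon',\varepsilon'')$,
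$$P(\mathcal G\cap B_{\hat m,\hat a})\le\sum_{m\in\mathcal M}\frac1{2m}\sum_{a\in\mathcal A_m}P(B_{m,a})\le5\max_{m,a}P(B_{m,a}).\tag{A.1}$$

Fix such a pair $(m,a)$ and run Step 3 on its window. Then
$$\bar x_1-\bar x_2=\eta^0+z'+z'',\qquad\tfrac12(\bar x_1+\bar x_2)=\tfrac12(\theta_1^0+\theta_2^0)+w.$$
Here $z'$ and $z''$ are the differences of the two block means of $\varepsilon'$ and $\varepsilon''$, and $w$ is the average of the two block means of $\varepsilon$. Write $\hat\eta=\bar\eta+d'+d''$, where
$$\bar\eta=H_\lambda(\eta^0),\qquad d'=H_\lambda(\eta^0+z')-\bar\eta.$$
The vector $\bar\eta$ is nonrandom and depends on the window only through $m$. It satisfies
$$\|\bar\eta\|_2\le\xi,\qquad\|\bar\eta-\eta^0\|_2\le\lambda\sqrt s\le C\rho\xi.\tag{A.2}$$

**Lemma A.2.** *We have $\sum_j[d_j']_2\le C\sigma s/\sqrt m$ and $E\|d'\|_2^2\le C\sigma^2s/m$. The same bounds hold for $d''$ with $\nu$ in place of $\sigma$.*

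*Proof.* Soft thresholding is 1-Lipschitz, so $|d_j'|\le|z_j'|$ and $|d_j''|\le|z_j''|$. Lemma A.5 gives $[z_j']_4\le C\sigma/\sqrt m$ and $[z_j'']_4\le C\nu/\sqrt m$.

Suppose $\eta_j^0=0$. Then $d_j'=d_j''=0$ unless one of the four block means of $\varepsilon'$ and $\varepsilon''$ exceeds $\lambda/4$ in magnitude in coordinate $j$. By Lemma A.5 with $y=4L$, this has probability at most $8e^{-4L}$. Hölder's inequality gives $[d_j']_2\le C\sigma e^{-L}/\sqrt m$ and $[d_j'']_2\le C\nu e^{-L}/\sqrt m$. Sum over $j$ and use $pe^{-L}\le s$. ∎

For $k$ with $a\le\tau^0+k\le a+6m$, define
$$\hat{\mathcal C}(k)=Q(\tau^0,\hat\theta_1,\hat\theta_2)-Q(\tau^0+k,\hat\theta_1,\hat\theta_2),\qquad\bar{\mathcal C}(k)=2\bar\eta^\top\varepsilon(\tau^0,k)-|k|\bar\eta^\top\eta^0.$$
For an integer $K\ge1$, let $N_K(f)=\max_k|f(k)|/(|k|\vee K)$, the maximum being over the domain of $f$.

**Lemma A.3.** *If $\rho\le1$, then for the random window $(\hat m,\hat a)$ and every $\gamma>0$,*
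$$P\big(\mathcal G,\ N_K(\hat{\mathcal C}-\bar{\mathcal C})\ge\gamma\xi^2\big)\le\frac C\gamma\Big\{\rho_0+(\rho_0+\omega)\frac\sigma{\xi\sqrt K}\Big\}.$$

*Proof.* For a fixed window, expanding the squares gives
$$\hat{\mathcal C}(k)=2\hat\eta^\top\varepsilon(\tau^0,k)-|k|\hat\eta^\top\eta^0-2k\hat\eta^\top w.$$
Hence $N_K(\hat{\mathcal C}-\bar{\mathcal C})\le G+2N_K(R_1)+2N_K(R_2)$, where
$$G=|(d'+d'')^\top\eta^0|+2|\hat\eta^\top w|,$$
$$R_1(k)=d'^\top\varepsilon''(\tau^0,k)+d''^\top\varepsilon(\tau^0,k),\qquad R_2(k)=d'^\top\varepsilon'(\tau^0,k).$$
It suffices to bound the probability that each of $G$, $N_K(R_1)$ and $N_K(R_2)$ is at least $\gamma\xi^2/5$. Note that $\sigma\sqrt{s/m}\le C\rho_0\xi$.

*The terms $G$ and $R_1$.* Lemma A.5 gives $[v^\top w]_2\le C\sigma\|v\|_2/\sqrt m$ for nonrandom $v$. Apply the Cauchy–Schwarz inequality in each coordinate of $(d'+d'')^\top w$. With Lemma A.2, this yields
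$$EG\le C\big(\xi\sigma\sqrt{s/m}+\sigma^2s/m\big)\le C\rho_0\xi^2.$$
The same coordinatewise argument, using (A.4), gives
$$EN_K(R_1)\le\frac C{\sqrt K}\Big(\nu\sum_j[d_j']_2+\sigma\sum_j[d_j'']_2\Big)\le\frac{C\sigma\omega\xi}{\sqrt K}.$$
Markov's inequality and (A.1) dispose of these two terms.

*The term $R_2$.* Fix $m$. The vector $d'$ is a function of $(\varepsilon'_{a+1},\dots,\varepsilon'_{a+6m})$, and this function does not depend on $a$. Let $d$ be its value at $(\varepsilon_1',\dots,\varepsilon_{6m}')$. By stationarity, $R_2$ has the law of
$$k\mapsto d^\top\varepsilon'(h,k),\qquad h=\tau^0-a,\quad0\le h+k\le6m.$$
As $a$ varies, only $h$ changes in this expression.

Put $K'=K\wedge6m$. Split $(0,6m]$ into $n\le12m/K'$ consecutive blocks of length $K'$, the last possibly shorter. Let $\Phi$ be the seminorm of Lemma A.6 for $\varepsilon'$ and these blocks. Apply Lemma A.7 pathwise to $y_t=d^\top\varepsilon_t'$ and take expectations. Since $N_K\le N_{K'}$, we obtain
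$$\sum_{a\in\mathcal A_m}P\{N_K(R_2)\ge\gamma\xi^2/5\}\le\frac{35\,E\Phi(d)}{\gamma\xi^2}.\tag{A.3}$$

As in [3], split the coordinates of $d$ into groups of $s$ in decreasing order of magnitude. Each group after the first has Euclidean norm at most $s^{-1/2}$ times the $\ell_1$ norm of its predecessor. Therefore
$$\Phi(d)\le\big(\|d\|_2+\|d\|_1/\sqrt s\big)\sup\{\Phi(v):\|v\|_2=1,\ v\text{ is }s\text{-sparse}\}.$$
The Cauchy–Schwarz inequality and Lemmas A.2 and A.6 now give
$$E\Phi(d)\le C\rho_0\xi\,\sigma\big\{\sqrt{nK'(n+sL)}+\kappa sL\big\}\le Cm\rho_0\xi\Big(\frac\sigma{\sqrt K}+\rho\xi\Big).$$
The last step uses $\sigma/\sqrt{K'}\le\sigma/\sqrt K+C\rho\xi$. Substitute this into (A.3) and use the first inequality of (A.1). ∎

*Proof of Theorem 2.1.* By (A.2), we can choose $c_0\le1$ so that $\bar\eta^\top\eta^0\ge\xi^2/2$ on $\mathcal G$. Let $K=\lceil M\sigma^2\xi^{-2}\rceil$. Suppose $\mathcal G$ holds and $k=\tilde\tau-\tau^0$ satisfies $|k|\ge K$. Since $\hat{\mathcal C}(k)\ge\hat{\mathcal C}(0)=0$, either
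$$N_K\{\bar\eta^\top\varepsilon(\tau^0,\cdot)\}\ge\xi^2/8\qquad\text{or}\qquad N_K(\hat{\mathcal C}-\bar{\mathcal C})\ge\xi^2/4.$$
On $\mathcal G$, the vector $\bar\eta$ takes at most two nonrandom values. So (A.4) and Chebyshev's inequality bound the probability of the first alternative by $C/M$. Lemma A.3 bounds that of the second by $C(\rho_0+\omega/\sqrt M)$. Lemma A.1 completes the proof. ∎

### A.2 Proofs of Section 3

*Proof of Theorem 3.1.* Let $\mathcal C^*(k)=2\eta^{0\top}\varepsilon(\tau^0,k)-|k|\xi^2$. Fix $M>0$ and put $K=\lceil M\xi^{-2}\rceil$, so that $M\le K\xi^2=O(1)$.

By Lemma A.1, $P(\mathcal G)\to1$. On $\mathcal G$, the search range contains $[\tau^0-\hat m,\tau^0+\hat m]$, and $\hat m\xi^2\ge\sigma^2/(13\rho^2)\to\infty$. It therefore eventually contains $[\tau^0-K,\tau^0+K]$.

Lemma A.3 gives $\max_{|k|\le K}|\hat{\mathcal C}-\bar{\mathcal C}|=o_p(1)$. By (A.2) and (A.4),
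$$\max_{|k|\le K}|\bar{\mathcal C}-\mathcal C^*|=O_p(\rho\xi\sqrt K+\rho K\xi^2)=o_p(1).$$
Set $\hat{\mathcal C}=-1$ outside the search range. On $\mathcal G$, the integer $\tilde\tau-\tau^0$ then maximizes $\hat{\mathcal C}$ over $\mathbb Z$.

Under C(i), $\hat{\mathcal C}(\lfloor\zeta\xi^{-2}\rfloor)$ converges weakly on compact sets to $2\sigma_\infty W(\zeta)-|\zeta|$. This process is continuous and almost surely has a unique maximizer. Under C(ii), $\hat{\mathcal C}(k)$ converges weakly on finite sets to $2Z(k)-|k|\xi_\infty^2$. Theorem 2.1 supplies tightness in both cases, and Theorem B.1 gives the result. ∎

### A.3 Proofs of Section 4

Call $(\theta_1^0,\theta_2^0,\tau^0)$ admissible if it satisfies Condition B and $\|\eta^0\|_2\ge\xi$.

**Lemma A.4.** *Fix a noise process satisfying Condition A, and events $E_0,E_1$ of probability $q>0$ on its probability space. Let the parameters be drawn independently of that space from a prior $\Pi_0$ or $\Pi_1$. Suppose that*

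1. *each prior gives mass at least $0.9$ to admissible parameters;*
2. *change points drawn from different priors are at least $2r$ apart;*
3. *the data have the same law under $\Pi_0$ given $E_1$ as under $\Pi_1$ given $E_0$.*

*Then $\mathcal R(r)\ge0.4q$.*

*Proof.* Fix an estimator. For some $j$, under the common law, it lies at distance at least $r$ from all change points of $\Pi_j$ with probability at least $1/2$. Discarding inadmissible parameters costs at most $0.1$. Multiply by $P(E_{1-j})=q$. ∎

*Proof of Theorem 4.1(i).* We construct stationary noise that contains copies of the signal.

Let $n=\lfloor p/s\rfloor$ and fix $s$ disjoint groups of $n$ coordinates. Independently in each group, choose one coordinate uniformly and give it the value $\pm\xi/\sqrt s$ with a fair sign. Set all other coordinates to zero. Call the resulting vector $\beta$ and its law $\pi$.

Let $y$ be $\xi/\sqrt s$ times the Euclidean norm of $v\in\mathbb R^p$ on one group. Comparing power series, this group contributes to $Ee^{v^\top\beta}$ a factor of at most
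$$1+(\cosh y-1)/n\le\exp\{2y^2/\log(en)\}.$$
For $y\ge\frac12\log(en)$, the inequality follows from $\cosh y\le e^y$. Otherwise it follows from $\cosh y-1\le y^2\sqrt{en}/2$ and $\log(en)\le2\sqrt n$. Since $\log(ep/s)\le2\log(en)$, the assumption on $\xi$ gives
$$Ee^{v^\top\beta}\le\exp\{\sigma^2\|v\|_2^2/(8\Delta)\}.$$

Mark each integer independently with probability $1/(10\Delta)$. Keep a marked site if no other marked site lies at distance less than $2\Delta$ (Matérn's hard-core thinning). Each kept site $c$ emits the pulse $\beta_c1(c-2\Delta<t\le c)$, with independent $\beta_c\sim\pi$. Let $\varepsilon_t$ be the sum of the pulses plus i.i.d. $N(0,\sigma^2I/2)$ noise.

This process is stationary. The pulses have disjoint supports, so the sizes $n_c$ of their intersections with any set $J$ satisfy $\sum n_c^2\le2\Delta|J|$. Given the marks, the pulses and the Gaussian part each contribute a factor of at most $\exp(u^2\sigma^2|J|/4)$ to (2.1). Hence $\varepsilon\in\mathcal B(\sigma)$.

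Let $U_0=(\Delta,2\Delta]$ and $U_1=(T,T+\Delta]$. Under $\Pi_j$, the mean is one pulse restricted to $(0,T]$, with site uniform on $U_j$ and height drawn from $\pi$. These parameters are admissible. Their change points lie in $(\Delta,2\Delta]$ and $(T-2\Delta,T-\Delta]$, which are at least $T/5$ apart.

Let $V$ be the set of sites at distance less than $2\Delta$ from $U_0\cup U_1$, so $|V|\le10\Delta$. Let $E_j$ be the event that $V$ contains exactly one marked site and that this site lies in $U_j$. Then
$$P(E_0)=P(E_1)=\tfrac1{10}\big(1-\tfrac1{10\Delta}\big)^{|V|-1}\ge\tfrac1{10e}.$$
On $E_j$ that site is kept, and it does not affect which sites outside $V$ are kept.

Under $\Pi_j$ given $E_{1-j}$, the data therefore consist of one pulse from each of $U_0$ and $U_1$, the pulses from outside $V$, and Gaussian noise. These parts are independent, and their laws do not depend on $j$. Lemma A.4 gives $\mathcal R(T/10)\ge0.04/e>0.01$. ∎

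*Proof of Theorem 4.1(ii).* The assumption on $\xi$ gives $k_0\le\Delta$ and $4k_1\le4k_2\le\Delta$. Each bound is trivial when its $k_i$ is zero.

For $k_0$, take i.i.d. $N(0,\sigma^2I)$ noise, a fixed jump of size $\xi$, and change points $\Delta$ and $\Delta+k_0$. The Kullback–Leibler divergence is at most $1/64$. Pinsker's inequality gives $\mathcal R(k_0/2)\ge0.45$.

For $k=k_1$ we use the standard device of absorbing a Gaussian prior into the noise covariance. Let $\theta_2^0=0$. Let $\theta_1^0$ have $s$ independent $N(0,\alpha^2)$ entries followed by zeros, where $\alpha^2=400\xi^2/s$. Chernoff's bound gives $P(\|\eta^0\|_2<\xi)\le(e/400)^{s/2}<0.1$. Under $\Pi_j$, take $\tau^0=\Delta+jk$.

Let $f_u\in\mathbb R^T$ be the indicator of $(0,u]$, and put $\Lambda=\alpha^2(f_{\Delta+k}f_{\Delta+k}^\top-f_\Delta f_\Delta^\top)$. For orthogonal vectors $f,g$,
$$\|(f+g)(f+g)^\top-ff^\top\|\le\|f\|_2\|g\|_2+\|g\|_2^2.$$
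Hence $\|\Lambda\|\le2\alpha^2\sqrt{k\Delta}\le\sigma\nu$.

Take independent $g_1,\dots,g_p\sim N(0,I_T)$ and an independent fair sign $\varsigma$. Let the $i$th coordinate series of the noise be $(\sigma^2I_T+\varsigma\Lambda/2)^{1/2}g_i$ for $i\le s$, and $\sigma g_i$ otherwise. Averaging over $\varsigma$ shows that this noise is white. Since
$$\|(\sigma^2I_T\pm\Lambda/2)^{1/2}-\sigma I_T\|\le\|\Lambda\|/(2\sigma)\le\nu,$$
Condition A holds with the i.i.d. array $(\sigma g_i)$ as $\varepsilon'$.

Let $E_1=\{\varsigma=1\}$ and $E_0=\{\varsigma=-1\}$. Under $\Pi_j$ given $E_{1-j}$, the first $s$ data series are independent centered Gaussian vectors with covariance
$$\sigma^2I_T+\tfrac12\alpha^2(f_\Delta f_\Delta^\top+f_{\Delta+k}f_{\Delta+k}^\top).$$
The other series are independent of them and do not depend on $j$. Lemma A.4 applies with $q=1/2$. ∎

*Proof of Theorem 4.1(iii).* Let $k=k_2$ and keep the Gaussian prior on the means. Under $\Pi_j$, let $\tau^0$ be uniform on $U_j$, where now $U_0=(\Delta+k,\Delta+2k]$ and $U_1=(\Delta+3k,\Delta+4k]$.

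Let the sites $c$ form a uniformly shifted copy of $3\Delta\mathbb Z$. For each site, draw $u_c$ independently and uniformly from $(c,c+4k]$. Put
$$\Gamma=\tfrac12\sigma^2I+\alpha^2\sum_c\big(1_{(c-2\Delta,u_c]}1_{(c-2\Delta,u_c]}^\top-1_{(c-2\Delta,c]}1_{(c-2\Delta,c]}^\top\big).$$
The summands have disjoint supports, so $\|\Gamma-\sigma^2I/2\|\le5\alpha^2\sqrt{k\Delta}\le\sigma^2/5$. Given the sites and the $u_c$, let the noise series be independent and centered Gaussian. The first $s$ have covariance $\Gamma$ and the others have covariance $\sigma^2I/2$. This noise is stationary and belongs to $\mathcal B(\sigma)$.

Let $E_j$ be the event that some site $c\in(\Delta,\Delta+k]$ has $u_c\in U_j$. Then $P(E_j)=k/(12\Delta)$. Given $E_j$, the variables $c$ and $u_c$ are independent and uniform on these two intervals.

On $(0,T]$, the signal and this site together contribute the covariance
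$$\alpha^2(f_{\tau^0}f_{\tau^0}^\top+f_{u_c}f_{u_c}^\top-f_cf_c^\top),$$
which is symmetric in $(\tau^0,u_c)$. The law of the data under $\Pi_j$ given $E_{1-j}$ therefore does not depend on $j$. Lemma A.4 gives the claim. ∎

*Proof of Corollary 4.1.* Take $s_0=s$, so that $\rho\le2\sigma\sqrt{sL/\Delta}/\xi$. Theorem 2.1 holds uniformly over $\mathcal P$, because its bound only improves for larger jumps. Taking $C_1$ large and $M$ a large multiple of $1+\omega^2$ gives the first upper bound in (a), and $r^*\le T$ is trivial. The same theorem gives sufficiency in (b). Theorem 4.1(i) and (ii) give the lower bounds in (a).

For necessity in (b), Theorem 4.1(i) forces the first condition, since $T\xi^2\to\infty$. Parts (ii) and (iii) then apply. If $\Delta\xi^2/s$ is bounded along a subsequence, then $k_2\asymp\Delta$ and $k_2\xi^2\to\infty$ along it, so (iii) rules out the rate. If $\omega\to\infty$ along a subsequence, then $k_1\xi^2\to\infty$, so (ii) rules it out. ∎

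### A.4 Deviation bounds

**Lemma A.5.** *Let $X\in\mathcal B(b)$. For a unit vector $v$ and $y>0$,*
$$P\big\{|v^\top X_J|>b(\sqrt{2|J|y}+2\kappa y)\big\}\le2e^{-y}.$$
*For $y\ge1$ and any family of at most $e^y$ pairs $(v,J)$ with $\|v\|_2=1$ and $|J|\le N$,*
$$\big[\max|v^\top X_J|\big]_{4y}\le Cb(\sqrt{Ny}+\kappa y).$$

*Proof.* We may assume $b>0$ and $J\neq\emptyset$. Use Chernoff's bound with $u=b^{-1}\sqrt{2y/|J|}$, or with $u=1/b$ if $\kappa=1$ and $2y>|J|$. For the second claim, apply the first at level $y+t$, take a union bound, and integrate over $t>0$. ∎

**Lemma A.6.** *Let $X\in\mathcal B(b)$, and let $B_1,\dots,B_n$ be disjoint intervals of length at most $K$. Define the seminorm $\Phi(v)=\sum_i\max_{I\subseteq B_i}|v^\top X_I|$, where $I$ ranges over intervals. If $\mathcal V$ is a set of at most $e^D$ unit vectors and $D\ge1$, then*
$$\Big[\sup_{v\in\mathcal V}\Phi(v)\Big]_{4D}\le Cb\big\{\sqrt{nK(n+D)}+\kappa D\big\}.$$
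*The same bound holds for the set of all $r$-sparse unit vectors, with $D=r\log(ep/r)$. Moreover, for nonrandom $v$ and $h$,*
$$\big[N_K\{v^\top X(h,\cdot)\}\big]_2\le Cb\|v\|_2/\sqrt K.\tag{A.4}$$

*Proof.* Let $\mathcal J$ consist of the unions of at most one interval from each block. Separating positive and negative terms gives $\Phi(v)\le2\max_{J\in\mathcal J}|v^\top X_J|$. Also $|\mathcal J|\le(2K)^{2n}$. If $D\ge n\log(2K)$, Lemma A.5 with $y=3D$ proves the first claim.

Suppose $D<n\log(2K)$. Measured from the start of its block, every interval is a disjoint union of dyadic intervals, at most two of each length. Let $\mathcal J_l$ consist of the unions of at most one dyadic interval of length $2^l$ from each block. Its members have size at most $n2^l$, and
$$\log(|\mathcal V||\mathcal J_l|)\le y_l:=D+n\log(1+K2^{-l}).$$
Lemma A.5 and Minkowski's inequality bound the required norm by
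$$Cb\sum_{0\le l\le\log_2K}\big(\sqrt{n2^ly_l}+y_l\big)\le Cb\big\{\sqrt{nK(n+D)}+n\log^2(2K)\big\}.$$
The first claim follows because $\log^2(2K)\le C\sqrt K$.

For sparse vectors, take a $1/2$-net of size at most $5^r$ on each coordinate sphere [15, Corollary 4.2.13]. The union of these nets has at most $\exp\{3r\log(ep/r)\}$ points. The supremum of a seminorm over $r$-sparse unit vectors is at most twice its maximum over this union.

Finally, the case $n=D=1$ gives $[\max_{|k|\le2^iK}|v^\top X(h,k)|]_2\le Cb\|v\|_2\sqrt{2^iK}$. Divide by $2^{i-1}K$ and sum over $i\ge0$ to obtain (A.4). ∎

The last lemma is a block version of the Hardy–Littlewood covering argument.

**Lemma A.7.** *Let $y_1,\dots,y_N$ be real numbers and $\gamma>0$. Split $(0,N]$ into consecutive blocks $B$ of length $K$, the last possibly shorter. Put $F=\sum_B\max_{I\subseteq B}|y_I|$, with $I$ ranging over intervals. At most $7F/\gamma$ points $h\in[0,N]$ satisfy $|y(h,k)|\ge\gamma(|k|\vee K)$ for some $k$ with $0\le h+k\le N$.*

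*Proof.* A block meets $(h-K,h+K]$ for at most $3K$ values of $h$. Thus $\sum_h\max_{|k|\le K}|y(h,k)|\le3KF$, and at most $3F/\gamma$ points have a witness with $|k|\le K$.

Among points with a witness $k>K$, choose the smallest, $h_1$, with witness $l_1$. Next choose the smallest $h_2\ge h_1+l_1$, with witness $l_2$, and continue. The intervals $[h_i,h_i+l_i)$ cover all such points.

The intervals $I_i=(h_i,h_i+l_i]$ are disjoint and longer than $K$, so each block meets at most two of them. Hence $\gamma\sum_il_i\le\sum_i|y_{I_i}|\le2F$. The case $k<-K$ is symmetric. ∎

## Appendix B. An auxiliary result

**Theorem B.1 (Argmax theorem; [14, Theorem 3.2.2]).** *Let processes $M_n$ on a metric space converge weakly to $M$ in $\ell^\infty(K)$ for each compact $K$. Assume that $M$ is almost surely upper semicontinuous with a unique maximizer $\hat h$, and that $\hat h$ is tight. Then every uniformly tight sequence $\hat h_n$ with $M_n(\hat h_n)\ge\sup M_n-o_p(1)$ converges weakly to $\hat h$.*
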